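# What a Convolutional ReduNet Cannot See: The Sharp Trade-off between Invariance and Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convolutional ReduNet of Chan, Yu, You, Qi, Wright, and Ma is derived by requiring rate reduction to be invariant to the $T$ cyclic shifts of a signal. We ask what else it is invariant to, and what it costs to remove the excess. Its decisions ignore every all-pass filter applied to the input code, at any depth and with any convolution kernels. The lifting placed before the network must therefore break this larger symmetry, and we determine how well it can. First, a lifting with receptive field $K$ can separate all shift orbits if and only if $K\ge\lfloor T/3\rfloor$. Second, among all banks of filters and monotone activations whose codes have density at least $\theta\in[1/T,1]$, the best worst-case separation between incoherent orbits has order $(\log(e/\theta)/\log T)^{1/4}$. A constant separation thus requires polynomially sparse codes, however many channels are used and however the filters are learned. For the plain ReLU the optimal order is $(\log T)^{-3/4}$. Random filters attain both rates, and the first layer of a sufficiently wide ReduNet turns them into classification margins.

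> "*It is dissymmetry that creates the phenomenon.*"
> — Pierre Curie

## 1. Introduction and Overview

### 1.1 Background and Motivation

**A network derived from an objective.** Chan et al. (2022) obtain a deep network, the ReduNet, by unrolling gradient ascent on the coding rate reduction. When all shifts of a sample share a label, its linear operators become convolutions. Since the shifts of one signal usually span the whole space, the authors first *lift* each signal by filtering and thresholding it. They argue that this reflects a trade-off between invariance and sparsity, and they leave the trade-off unquantified.

**More invariance than was asked for.** Their argument concerns whether classes can occupy different subspaces. There is another issue, specific to this architecture. A ReduNet layer has no pointwise activation. Its only nonlinear operations are a softmax of norms and a normalization, and each norm is taken over the entire signal. This suggests two questions:

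1. *Symmetry:* Which codes does every convolutional ReduNet treat as the same?
2. *Cost:* How large must the lifting filters be, and how sparse the codes, to keep different signals apart?

### 1.2 Related Work

**Theory of rate reduction.** Wang et al. (2024, 2026) analyze the global and local geometry of rate reduction objectives. Zhou et al. (2026) study their limits under distribution shift. Buchanan et al. (2026) give a recent account of the framework. *Here we study limits of the convolutional architecture that hold for every training set.*

**Correlations of nonlinear features.** Patterson (1944) studied distinct periodic point sets with equal autocorrelations, and Bendory et al. (2023) treat the analogous partitions. Shafieasl and Phillips (2026) recover cyclic signals from lagged statistics under completeness assumptions. Closest to our subject, Mallat et al. (2020) show that a rectifier creates harmonics whose correlations capture phase. They find numerically that such correlations recover signals with sufficiently sparse wavelet coefficients, and can fail otherwise. *We prove a sparsity requirement for every filter bank and every monotone activation, with a matching construction.*

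**Stable invariants and noise sensitivity.** Blum-Smith et al. (2025) study embeddings of orbit spaces under a Lipschitz constraint. Our liftings need not even be continuous, so distortion bounds do not limit them. We borrow the use of codes without short relations from Khot and Naor (2006). Our Lemma 10 is an analogue on the torus of the sensitivity bounds for threshold functions of Peres (2004) and Kane (2014). Our lower bounds use the standard Hermite method for random features (Daniely et al., 2016; Panigrahi et al., 2020). *The main new step is to show that no choice of filters improves on those lower bounds.*

### 1.3 From a Hidden Symmetry to a Sharp Trade-off

Section 2 identifies the symmetry. A ReduNet ignores a separate phase at each frequency, so it is invariant to a group of dimension about $T/2$. Section 3 determines the exact receptive field needed to overcome this. Section 4 gives the main result, the optimal separation at each level of sparsity. All proofs are in the appendices.

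## 2. The Full Symmetry of the Convolutional ReduNet

### 2.1 Layers and Decision Rules

Signals are unit vectors in $\mathbb R^T$, indexed by $\mathbb Z_T$. We write $(Sx)(t)=x(t-1)$ for the shift and $\circledast$ for circular convolution. A *code* is an array $z\in\mathbb R^{C\times T}$ with channels $z[c]$. Operators on $\mathbb R^T$ act on codes channel by channel. Norms are Euclidean, and $\mathcal P(z)=z/\|z\|$, with $\mathcal P(0)=0$.

Starting from a unit code, each layer applies
$$
z\mapsto \mathcal P\Big(z+\eta\,\boldsymbol E z-\eta\sum_j\gamma_j\widehat\pi^j(z)\,\boldsymbol C^jz\Big),
\qquad
\widehat\pi^j(z)=\frac{e^{-\lambda\|\boldsymbol C^jz\|}}{\sum_i e^{-\lambda\|\boldsymbol C^iz\|}}. \tag{1}
$$
Here $\boldsymbol E$ and $\boldsymbol C^j$ are multi-channel circular convolutions that depend on the layer. In the forward construction,
$$
\boldsymbol C^j=\alpha_j(I+\alpha_j Z_jZ_j^*)^{-1},\qquad \alpha_j=\frac{C}{m_j\epsilon^2},
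$$
where $\epsilon$ is the coding precision and the columns of $Z_j$ are all shifts of the $m_j$ current features of class $j$. Our impossibility results allow arbitrary kernels, including fine-tuned ones.

A *ReduNet rule* labels a code in one of two ways, with a fixed convention for ties:

- It minimizes $\|\boldsymbol C^jz\|$ over $j$ at some layer.
- It applies the nearest subspace classifier to the output, with shift-invariant class subspaces and means.

### 2.2 Invariance to All-Pass Filters

Let $\mathcal U$ be the group of real orthogonal circulant matrices $U$ with $U\mathbf 1=\mathbf 1$. These *all-pass filters* multiply each Fourier coefficient by a phase.

**Proposition 1 (Exact symmetry).** *Every ReduNet rule gives $z$ and $Uz$ the same label for all $U\in\mathcal U$. Conversely, let $C\ge2$, and let $z,z'$ be unit codes with $z'\neq\pm Uz$ for all $U\in\mathcal U$. Then the first-layer rule constructed from some set of training codes labels them differently.*

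### 2.3 Measure of Resolution for a Lifting

A *lifting* is a map $\Phi$ from signals to nonzero codes such that $\Phi(Sx)=S\Phi(x)$. The network receives $\mathcal P\Phi(x)$. By Proposition 1, the separation available to it is
$$
D_\Phi(x,y)=\min_{U\in\mathcal U}\|\mathcal P\Phi(y)-U\mathcal P\Phi(x)\|.
$$
If $D_\Phi(x,y)=0$, no ReduNet rule distinguishes $x$ from $y$. More generally, whenever a rule does distinguish them, a perturbation of size $D_\Phi(x,y)$ of either normalized code changes its label.

Fix $\mu\in(0,1)$. Call $x,y$ *incoherent* if $|\langle x,S^ty\rangle|\le\mu$ for every $t$. Their shift orbits are then at distance at least $\sqrt{2-2\mu}$. The *resolution* of $\Phi$ measures how much of this distance survives:
$$
\Gamma(\Phi)=\inf\{D_\Phi(x,y): x,y\text{ incoherent}\}.
$$
Throughout, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\mu$. Statements using these symbols assume $T\ge T_0(\mu)$.

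## 3. The Receptive Field Needed to Separate Orbits

Let $x_{[t]}=(x(t),\dots,x(t-K+1))$ be the patch of length $K$ at $t$. A lifting is *$K$-local* if $\Phi(x)[c](t)=F_c(x_{[t]})$ for some functions $F_c$. This includes any stride-one convolutional network with receptive field $K$.

**Theorem 2 (Threshold at one third).** *Let $1\le K\le T$.*

*(a) If $K<\lfloor T/3\rfloor$, there are signals $x,y$, each with three nonzero entries and not shifts of one another, such that $D_\Phi(x,y)=0$ for every $K$-local lifting.*

*(b) If $K\ge\lfloor T/3\rfloor$, let $\tau(u)=(1+u)^{2T-1}$. For almost every choice of $3T$ filters $k_c$ of length $K$, the map $\Phi(x)[c]=\tau(k_c\circledast x)$ is a lifting, and $D_\Phi(x,y)=0$ only when $y$ is a shift of $x$.*

Part (a) is the classical reflection ambiguity of autocorrelations, which survives any local processing of isolated spikes. Part (b) shows that no other ambiguity survives longer.

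The proof of (a) also applies to images. On a $28\times28$ torus, place equal dots at $(0,0)$, $(9,0)$ and $(0,9)$. With the $7\times7$ or $9\times9$ lifting filters used by Chan et al., no ReduNet rule can distinguish this image from its rotation by $180^\circ$, whatever the width and depth.

## 4. The Sharp Trade-off between Invariance and Sparsity

### 4.1 Arbitrary Filters and Monotone Activations

We now allow filters of full length. A lifting is *monotone* if
$$
\Phi(x)[c]=\tau_c(k_c\circledast x),\qquad k_c\in\mathbb R^T,\quad \tau_c:\mathbb R\to\mathbb R\text{ nondecreasing}.
$$
This covers ReLUs with any biases, soft and hard thresholding, and sigmoids. By *Gaussian filters* we mean independent $k_c\sim\mathcal N(0,I_T)$.

Counting nonzero entries would treat a code with many negligible entries as dense. We instead define the *density* of a code through the entropy of its energy:
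$$
\theta(z)=\frac1{CT}\exp\Big(-\sum_{c,t}P_{ct}\log P_{ct}\Big),\qquad P_{ct}=\frac{z[c](t)^2}{\|z\|^2}.
$$
If all nonzero entries have equal magnitude, this is the fraction of nonzero entries. A lifting is *$\theta$-dense* if all its codes have density at least $\theta$.

**Theorem 3 (Invariance versus sparsity).** *Let $1/T\le\theta\le1$.*

*(a) Every $\theta$-dense monotone lifting, with any number of channels, satisfies*
$$
\Gamma(\Phi)\lesssim\Big(\frac{\log(e/\theta)}{\log T}\Big)^{1/4}.
$$

*(b) There is a constant $A=A(\mu)$ such that, for $C\ge A\,T\theta^{-2}\log^2T$, Gaussian filters and a suitable step activation give, with probability at least $0.99$, a $\theta$-dense monotone lifting with*
$$
\Gamma(\Phi)\gtrsim\Big(\frac{\log(e/\theta)}{\log T}\Big)^{1/4}.
$$

Hence a resolution that stays bounded below as $T$ grows is achievable exactly when $\theta\le T^{-\Omega(1)}$.

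**The hard signals.** The proof of (a) uses *chords*: sums of $O(\log T)$ sinusoids with equal amplitudes and random phases. Their distribution does not depend on the lifting, and the density assumption is needed only on them. Two independent chords are incoherent with high probability. Yet one all-pass filter aligns all their harmonics of order up to a constant times $\log T$. A monotone activation can put substantial energy above that order only by concentrating it on rare responses.

**Remark 4 (Monotonicity is needed).** The activation $\cos(su)$, with $s$ large and sufficiently many Gaussian filters, gives density and resolution both at least $0.4$. See Appendix C.3.

### 4.2 ReLU and Soft Thresholding

The two activations suggested by Chan et al. obey a different exponent.

**Theorem 5 (Rectifiers).**

*(a) Every lifting $\Phi(x)[c]=(k_c\circledast x)_+$, with any filters, has $\Gamma(\Phi)\lesssim(\log T)^{-3/4}$.*

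*(b) Take Gaussian filters and $\tau(u)=(u-b)_+$ with $0\le b\le\sqrt{\log T}$. Almost surely, for all sufficiently large $C$,*
$$
\Gamma(\Phi)\asymp\Big(\frac{1+b^2}{\log T}\Big)^{3/4}.
$$

The case $b=0$ shows that random filters are optimal for the plain ReLU, up to a constant. Raising the threshold to $b\asymp\sqrt{\log T}$ leaves a polynomially small fraction of active units and restores constant resolution.

### 4.3 From Resolution to Classification

Resolution limits the worst-case margin of every ReduNet rule. The forward construction attains that limit, up to a constant, in its first layer.

**Proposition 6 (One layer suffices).** *Take Gaussian filters and an activation from Theorem 3(b) or 5(b). Almost surely, the following holds for all sufficiently large $C$. Suppose that the training classes have a common size at most $T$, that signals in different classes are incoherent, and that $\epsilon$ is chosen so that $\alpha_j=T^2$. Then the first-layer rule is correct on a ball around the normalized code of every shifted training signal. The radius is at least a constant, depending only on $\mu$, times the rate in the corresponding theorem.*

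## 5. Conclusions and Discussions

The convolutional ReduNet has a continuous symmetry that its derivation did not request. The table summarizes what remains after the lifting.

| Lifting | What a ReduNet can resolve |
|---|---|
| Any map with receptive field below $\lfloor T/3\rfloor$ | Some distinct orbits are confused exactly |
| Plain ReLU, best filters | $\Gamma\asymp(\log T)^{-3/4}$ |
| Soft threshold $b$, many Gaussian filters | $\Gamma\asymp((1+b^2)/\log T)^{3/4}$ |
| Best $\theta$-dense monotone lifting | $\Gamma\asymp(\log(e/\theta)/\log T)^{1/4}$ |

**Sparsity versus width and depth.** Chan et al. regard width and depth as the statistical and computational resources of the network. Theorems 2 and 3 show that receptive field and sparsity are separate resources, which neither width nor depth can replace.

**Scope and further questions.** Margins here are measured in the space of normalized codes. Theorem 2 is exact at every size. Theorems 3 and 5 are worst-case asymptotic statements about a single lifting layer, with unoptimized constants and widths, and we have not tested their effect on natural data. Pointwise activations inside the network, max pooling, and an unconstrained fully connected read-out fall outside Proposition 1. It would be interesting to derive a layer from rate reduction that breaks the all-pass symmetry by itself.

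## Appendix A. Symmetry and Receptive Fields

### A.1 Proof of Proposition 1

Each $U\in\mathcal U$ is orthogonal and is a polynomial in $S$. It therefore commutes with every multi-channel convolution and preserves the norms in (1). So it commutes with every layer. It also commutes with orthogonal projections onto shift-invariant subspaces, and it fixes shift-invariant means. This proves the first claim.

For the converse, put $n=CT$ and $\Sigma_z=T^{-1}\sum_t(S^tz)(S^tz)^*$. In the unitary Fourier basis, $\Sigma_z$ is block diagonal with blocks $\widehat z(p)\widehat z(p)^*$. Thus $\Sigma_z=\Sigma_{z'}$ would imply $z'=\pm Uz$ for some $U\in\mathcal U$.

Consequently $H=\Sigma_z-I/n$ and $H'=\Sigma_{z'}-I/n$ are distinct. Both have least eigenvalue $-1/n$, because $C\ge2$. Neither is therefore a positive multiple of the other. The matrix $B=H/\|H\|_F-H'/\|H'\|_F$ is traceless and commutes with $S$, so
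$$
z^*Bz=\langle B,H\rangle>0>\langle B,H'\rangle=z'^*Bz'.
$$

For small $\delta>0$, the matrices $I/n\pm\delta B$ are positive definite with trace one. A matrix of this kind, with eigenpairs $(\lambda_i,v_i)$, is the second moment of the $2^n$ unit vectors $\sum_i\pm\sqrt{\lambda_i}v_i$. Use these two sets as the training classes. Then $\boldsymbol C^\pm=a(I\pm a'\delta B)^{-1}$ for constants $a,a'>0$, and for every unit code $u$,
$$
\|\boldsymbol C^+u\|^2-\|\boldsymbol C^-u\|^2=-4a^2a'\delta\,u^*Bu+O(\delta^2).
$$
For small $\delta$ this has opposite signs at $z$ and $z'$. ∎

### A.2 A Lemma on Patches

For $v\in\mathbb R^K$, let $A_v=\{t:x_{[t]}=v\}$ and $B_v=\{t:y_{[t]}=v\}$. In this lemma $K$ may exceed $T$.

**Lemma 7.** *Suppose that $T\le3K+2$ and that some $U\in\mathcal U$ satisfies $U1_{A_v}=1_{B_v}$ for all $v$. Then $y$ is a shift of $x$.*

*Proof.* Weighting each identity by the first entry of $v$ and summing gives $y=Ux$. So $x$ and $y$ have the same periods. By restricting $U$ to periodic signals, we may assume that the least period is $T$.

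We count patches as in Morse and Hedlund (1938). Let $N_j$ be the number of distinct patches of length $j$ in $x$, with $N_0=1$. If $N_{j+1}=N_j$, every patch of length $j$ has a unique continuation. It then determines the whole shifted signal, so $N_j=T$. Hence $N_K\ge\min(K+1,T)>T/3$, and some patch $v$ occurs once or twice. Orthogonality gives $|B_v|=|A_v|$.

If $v$ occurs once, $U$ maps one coordinate vector to another and is a shift. Otherwise write $A_v=\{a,a+d\}$. Since $U$ preserves autocorrelations, $B_v$ is a translate of $A_v$. After shifting $y$ and $U$, we may assume $B_v=A_v$. A circulant matrix with a zero column vanishes, so
$$
(U-I)(I+S^d)=0. \tag{2}
$$

*Case $2d\not\equiv0$.* By (2), $f=y-x$ satisfies $S^df=-f$. If $d$ has odd order in $\mathbb Z_T$, then $f=0$. Otherwise its order is at least four, so $\gcd(d,T)\le T/4<K+1$. The $K$ sites of the patch at $a$ then meet every coset of $\langle d\rangle$. Since $f$ vanishes on these sites, again $f=0$.

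*Case $d=T/2$.* Applying (2) to the indicators of all patches gives, for every $t$, the equality of multisets
$$
\{y_{[t]},y_{[t+d]}\}=\{x_{[t]},x_{[t+d]}\}.
$$
Let $\Omega=\{t\in\mathbb Z_d:x(t)\ne x(t+d)\}$. Outside $\Omega$, the signals $y$, $x$ and $S^dx$ agree. At each point of $\Omega$, $y$ either keeps or swaps the two values of $x$. Cyclically consecutive points of $\Omega$ at gap less than $K$ lie in one patch, so they make the same choice.

If both choices occur, at least two gaps have length at least $K$. Some gap has length at least $K+1$, because $x_{[a]}=x_{[a+d]}$. Then $T=2d\ge4K+2$, a contradiction. Hence $y=x$ or $y=S^dx$. ∎

### A.3 Proof of Theorem 2

(a) Here $T\ge3K+3$. The set $J=\{0,K,2K+1\}$ has three distinct cyclic gaps, all at least $K$. Reflection reverses their cyclic order, so $-J$ is not a translate of $J$. Put $x=1_J/\sqrt3$ and $y=1_{-J}/\sqrt3$.

Each patch contains at most one spike. With $h_c(s)=F_c(e_s/\sqrt3)-F_c(0)$ for $0\le s<K$, and $h_c=0$ elsewhere, we have
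$$
\Phi(x)[c]=F_c(0)\mathbf 1+h_c\circledast1_J,\qquad
\Phi(y)[c]=F_c(0)\mathbf 1+h_c\circledast1_{-J}.
$$
Let $U$ have Fourier multiplier $\overline{\widehat{1_J}}/\widehat{1_J}$, interpreted as $1$ where the denominator vanishes. Then $U\in\mathcal U$ and $U\Phi(x)=\Phi(y)$.

(b) Fix signals $x,y$ that are not shifts of one another, a scalar $r>0$, and $U\in\mathcal U$. We claim that the polynomial equation
$$
\tau(k\circledast y)=rU\tau(k\circledast x) \tag{3}
$$
fails for some $k\in\mathbb R^K$. Otherwise, comparing coefficients in $k$ gives $(q(y_{[t]}))_t=rU(q(x_{[t]}))_t$ for every polynomial $q$ of degree at most $2T-1$. The choice $q=1$ gives $r=1$. Such polynomials interpolate any function on the at most $2T$ patches of $x$ and $y$. Hence $U1_{A_v}=1_{B_v}$ for all $v$, contradicting Lemma 7.

We finish with a standard dimension count (cf. Dym and Gortler, 2022). The tuples $(x,y,r,U)$ form a semialgebraic set of dimension less than $C=3T$. For each tuple, the banks whose filters all satisfy (3) form a set of dimension at most $C(K-1)$. The union over tuples has dimension less than $CK$, and hence measure zero. The same count for the equation $\tau(k\circledast x)=0$, which fails at $k=0$, shows that almost every bank has only nonzero codes. ∎

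## Appendix B. The Upper Bound for Monotone Liftings

Section B.1 constructs the chords. Section B.2 bounds the high harmonics of a monotone unit. Section B.3 combines the two.

**Notations.** Let $N=\lceil4\mu^{-2}\log T\rceil$, and let $\phi,\phi'$ be independent and uniform on $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$. For $n\in\mathbb Z^N$ put
$$
w(n)=\sum_i\log(1+|n_i|).
$$
This weight is subadditive and at most $\|n\|_1$. We will use the elementary inequality
$$
\|\mathcal P(a)-\mathcal P(b)\|\le2\|a-b\|/\|a\|\qquad(a\ne0). \tag{4}
$$

### B.1 Chords without Short Relations

**Lemma 8.** *There are $\kappa=\kappa(\mu)\in(0,1)$ and $p\in\mathbb Z_T^N$ such that, with $M=\kappa\log T$, the map $n\mapsto\langle n,p\rangle\bmod T$ is injective on $\Lambda=\{n:w(n)\le M\}$.*

*Proof.* Choose $s=s(\mu)>1$ so large that $(1+2\sum_{j\ge2}j^{-s})^N\le\sqrt T$. The number of $n$ with $w(n)\le2M$ is at most $\sum_ne^{s(2M-w(n))}\le e^{2sM}\sqrt T$.

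Each nonzero such $n$ has a coordinate with $0<|n_i|\le e^{2M}$. For uniform $p$, it therefore satisfies $\langle n,p\rangle\equiv0$ with probability at most $e^{2M}/T$. With $\kappa=1/(8(s+1))$, the union bound is $T^{-1/4}<1$. Subadditivity of $w$ completes the proof. ∎

Fix this $p$, put $\omega=2\pi p/T$, and define the chords
$$
x_\phi(t)=\sqrt{\frac2{NT}}\sum_{i=1}^N\cos(\phi_i+t\omega_i).
$$
For large $T$ the frequencies $\pm p_i$ are distinct, so $\|x_\phi\|=1$. For bounded measurable $f:\mathbb T^N\to\mathbb R^C$, define
$$
Z_f(\phi)[c](t)=T^{-1/2}f_c(\phi+t\omega),\qquad
\|f\|^2=\sum_c\mathbb Ef_c^2=\mathbb E\|Z_f\|^2 .
$$
Write $f=f^\flat+f^\sharp$, where $f^\flat$ retains the Fourier coefficients in $\Lambda$.

**Lemma 9.** *The chords $x_\phi,x_{\phi'}$ are incoherent with probability at least $1-2/T$. Moreover, for every $\psi\in\mathbb T^N$ there is $U_\psi\in\mathcal U$ such that*
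$$
Z_{f^\flat}(\phi+\psi)=U_\psi Z_{f^\flat}(\phi)\quad\text{for all }f\text{ and }\phi. \tag{5}
$$
*In particular, $\|Z_{f^\flat}(\phi)\|=\|f^\flat\|$ for every $\phi$.*

*Proof.* We have $\langle x_\phi,S^{-t}x_{\phi'}\rangle=N^{-1}\sum_i\cos(\phi_i'-\phi_i+t\omega_i)$. By Hoeffding's inequality, incoherence fails with probability at most $2Te^{-N\mu^2/2}\le2/T$.

Let $U_\psi$ have multiplier $e^{\mathrm i\langle n,\psi\rangle}$ at frequency $\langle n,p\rangle$ for $n\in\Lambda$, and multiplier $1$ elsewhere. This is well defined by Lemma 8. It is conjugate symmetric and equals $1$ at zero, so $U_\psi\in\mathcal U$. Identity (5) holds for each character $e^{\mathrm i\langle n,\phi\rangle}$ with $n\in\Lambda$, and hence for $f^\flat$. ∎

### B.2 High Harmonics of a Monotone Unit

Define $\ell(u)=\log(\pi/(2|u|))$ for $0<|u|\le\pi/2$, and extend it by $\ell(u+\pi)=-\ell(u)$. For uniform $u$, the variable $\ell(u)$ has the standard Laplace distribution. Hence, for any fixed $\vartheta$, the sum $L(\phi)=\sum_i\ell(\phi_i-\vartheta_i)$ satisfies
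$$
\mathbb Ee^{s|L|}\le2(1-s^2)^{-N}\le2e^{2s^2N}\qquad(0\le s\le1/2). \tag{6}
$$

**Lemma 10.** *Let $f(\phi)=\tau\big(\sum_ia_i\cos(\phi_i-\vartheta_i)\big)$, with $a_i\ge0$ and $\tau$ nondecreasing. Then*
$$
\sum_nw(n)|\widehat f(n)|^2\le2\,\mathbb E\big[f^2|L|\big].
$$

*Proof.* First let $g$ be a bounded even function on the circle, nonincreasing on $[0,\pi]$. Put $G=g|g|$. For real $a,b$ we have $(a-b)^2\le2\big|a|a|-b|b|\big|$. For $0<\psi<\pi$, the difference $G(u-\psi/2)-G(u+\psi/2)$ is odd in $u$ and nonnegative on $[0,\pi]$. Therefore
$$
\begin{aligned}
2\sum_n(1-\cos n\psi)|\widehat g(n)|^2
&=\mathbb E\big(g(u-\psi/2)-g(u+\psi/2)\big)^2\\
&\le\frac2\pi\int_0^\pi\big(G(u-\psi/2)-G(u+\psi/2)\big)\,du\\
&=\frac2\pi\Big(\int_{-\psi/2}^{\psi/2}G-\int_{\pi-\psi/2}^{\pi+\psi/2}G\Big).
\end{aligned}
$$
Integrate against $d\psi/\psi$ over $(0,\pi)$. The last expression becomes $4\mathbb E[G\ell]$. On the left, splitting into half-periods gives
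$$
\int_0^\pi\frac{1-\cos n\psi}{\psi}\,d\psi\ge\sum_{j=1}^{|n|}\frac1j\ge\log(1+|n|).
$$
Thus $\sum_n\log(1+|n|)|\widehat g(n)|^2\le2\mathbb E[G\ell]$.

Apply this to $f$ as a function of $\phi_i-\vartheta_i$, average over the other coordinates, and sum over $i$. The resulting bound is $2\mathbb E[f|f|L]\le2\mathbb E[f^2|L|]$. ∎

### B.3 Proof of Theorem 3(a)

Put
$$
h=\log(e/\theta),\qquad \delta=\frac M{16N},\qquad \beta=e^{-\delta^2N/16}.
$$
Then $\delta\le1$, $\delta\asymp1$, and $M\asymp N\asymp\log(1/\beta)\asymp\log T$. Since $\Gamma\le2$, we may assume $h\le c_0\log T$ for a small constant $c_0(\mu)$. In particular, assume $h\le N/4$ and $h\le\frac18\log(1/\beta)$.

Let $f_c(\phi)=\tau_c((k_c\circledast x_\phi)(0))$, so that $\Phi(x_\phi)=\sqrt T\,Z_f(\phi)$. Each $f_c$ has the form in Lemma 10. Let $L_c$ be its associated sum, and put $L_{ct}=L_c(\phi+t\omega)$.

Let $P=P(\phi)$ be the energy distribution of $Z_f(\phi)$. Its relative entropy to the uniform distribution is at most $h-1$. The Gibbs variational inequality gives, for every real array $F$,
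$$
\sum_{c,t}P_{ct}F_{ct}\le h-1+\log\Big(\frac1{CT}\sum_{c,t}e^{F_{ct}}\Big). \tag{7}
$$

**Step 1: clipping.** The norm of the code may vary greatly with $\phi$, so we first remove extreme responses. Choose $r_c\ge0$ with
$$
\Pr(|f_c|>r_c)\le\beta\le\Pr(|f_c|\ge r_c),
$$
and let $g_c$ be $f_c$ clipped to $[-r_c,r_c]$. Lemma 10 applies to $g_c$ with the same $L_c$, and
$$
g_c^2\le r_c^2\le\beta^{-1}\mathbb Eg_c^2. \tag{8}
$$

Let $J=J(\phi)$ be the set of entries of $Z_f(\phi)$ changed by clipping. Then $\|Z_f-Z_g\|^2\le P(J)\|Z_f\|^2$. Taking $F=\log(1/\beta)1_J$ in (7) gives
$$
P(J)\log(1/\beta)\le h-1+\log Y,\qquad Y=1+\frac{|J|}{\beta CT},\qquad\mathbb EY\le2.
$$
Jensen's and Markov's inequalities yield
$$
\mathbb EP(J)\le\frac h{\log(1/\beta)},\qquad \Pr\big(P(J)>\tfrac14\big)\le\beta^{1/8}. \tag{9}
$$
In particular, $Z_g\ne0$ with positive probability, so $\sigma:=\|g\|>0$.

**Step 2: the high harmonics.** By Lemma 10,
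$$
\frac M2\|g^\sharp\|^2\le\mathbb E\sum_{c,t}Z_g[c](t)^2\,|L_{ct}|. \tag{10}
$$
We split this expectation according to the event $\mathcal G=\{\|Z_f\|\le4\sigma\}$.

On $\mathcal G$ we have $Z_g[c](t)^2\le16\sigma^2P_{ct}$. Apply (7) to $F_{ct}=s|L_{ct}|$ with $s=\sqrt{h/N}$. Jensen's inequality and (6) give
$$
\mathbb E\sum_{c,t}P_{ct}|L_{ct}|\le h/s+2sN=3\sqrt{hN}.
$$
So $\mathcal G$ contributes at most $48\sigma^2\sqrt{hN}$.

On $\mathcal G^c$ there are two possibilities:

- If $\|Z_g\|>2\sigma$, then $\|Z_g\|\le2\|Z_{g^\sharp}\|$, because $\|Z_{g^\flat}\|\le\sigma$ by Lemma 9.
- If $\|Z_g\|\le2\sigma$, then $\|Z_f-Z_g\|>\|Z_f\|/2$, so $P(J)>1/4$.

Together with (9), these give
$$
\mathbb E\big[\|Z_g\|^21_{\mathcal G^c}\big]\le4\|g^\sharp\|^2+4\sigma^2\beta^{1/8}.
$$
On this event we use $|L_{ct}|\le\delta N+(|L_{ct}|-\delta N)_+$. By (8), the inequality $u_+\le e^{su}/s$, and (6) with $s=\delta/4$,
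$$
\sum_c\mathbb E\big[g_c^2(|L_c|-\delta N)_+\big]\le\frac{\sigma^2}\beta\cdot\frac8\delta e^{-\delta^2N/8}=\frac{8\sigma^2\beta}\delta .
$$

Since $4\delta N=M/4$, substitution into (10) gives
$$
\frac M2\|g^\sharp\|^2\le48\sigma^2\sqrt{hN}+\frac M4\big(\|g^\sharp\|^2+\sigma^2\beta^{1/8}\big)+\frac{8\sigma^2\beta}\delta .
$$
The term $\frac M4\|g^\sharp\|^2$ is absorbed on the left, and $\beta$ is polynomially small in $T$. Hence
$$
\|g^\sharp\|^2\lesssim\sigma^2\sqrt{h/\log T}. \tag{11}
$$
For small enough $c_0$, this also gives $\|g^\flat\|^2\ge\sigma^2/2$.

**Step 3: alignment.** Apply (4) twice, using $\|Z_{g^\flat}\|=\|g^\flat\|$:
$$
\|\mathcal PZ_f-\mathcal PZ_{g^\flat}\|\le2\sqrt{P(J)}+2\|Z_{g^\sharp}\|/\|g^\flat\|.
$$
By (9) and (11), the mean square of the right side is $\lesssim\sqrt{h/\log T}$. By (5), the filter $U_{\phi'-\phi}$ maps $\mathcal PZ_{g^\flat}(\phi)$ exactly to $\mathcal PZ_{g^\flat}(\phi')$. The triangle inequality and Lemma 9 now give
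$$
(1-2/T)\,\Gamma(\Phi)^2\le\mathbb E\,D_\Phi(x_\phi,x_{\phi'})^2\lesssim\sqrt{h/\log T}.\qquad∎
$$

## Appendix C. Gaussian Filters and Rectifiers

**Notations.** Let $\xi\sim\mathcal N(0,1)$. Expand $\tau=\sum_ma_mH_m$ in orthonormal Hermite polynomials, and put
$$
\nu=\mathbb E\tau(\xi)^2,\qquad W(s)=\nu^{-1}\sum_{m>s}a_m^2,\qquad W_+=W\Big(\frac{2\log T}{\log(1/\mu)}\Big).
$$
For jointly Gaussian standard variables with correlation $r$, we have $\mathbb E\tau(\xi)\tau(\xi')=\sum_ma_m^2r^m$.

### C.1 Hermite Tails

**Lemma 11.** *For $b\ge0$ and $s\ge1$, with absolute constants,*
$$
W(s)\asymp\min\Big\{1,\frac{1+b^2}s\Big\}^{\chi},
$$
*where $\chi=1/2$ for $\tau(u)=1_{u>b}$ and $\chi=3/2$ for $\tau(u)=(u-b)_+$.*

*Proof.* By monotonicity of $W$, it suffices to prove the upper bounds for integers $s\ge1$ and the lower bounds for integers $s\ge1+b^2$. Let $a_m$ be the coefficients of the step, $V(s)=\sum_{m>s}a_m^2$, and $\zeta=e^{-b^2/2}$.

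The derivative of $\Pr(\xi>b,\xi'>b)$ with respect to the correlation is the joint density at $(b,b)$ (Plackett, 1954). Thus, for $0<\varepsilon\le1$,
$$
G(\varepsilon):=\sum_ma_m^2\big(1-(1-\varepsilon)^m\big)=\int_{1-\varepsilon}^1\frac{e^{-b^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr .
$$
This is at most $\zeta\sqrt\varepsilon/\pi$. It is at least $\zeta\sqrt\varepsilon/8$ when $\varepsilon b^2\le1$.

Taking $\varepsilon=1/(s+1)$ gives $V(s)\le\zeta/\sqrt{s+1}$ for all integers $s\ge0$. Consequently, for every $\varepsilon$,
$$
G(\varepsilon)\le\varepsilon\sum_{j<s}V(j)+V(s)\le2\varepsilon\zeta\sqrt s+V(s).
$$
Taking $\varepsilon=1/(1024s)$ gives $V(s)\ge\zeta/(512\sqrt s)$ for $s\ge1+b^2$.

The derivative of $(u-b)_+$ is the step, so its coefficient of degree $m+1$ is $a_m/\sqrt{m+1}$. Its unnormalized tail lies between $(V(s)-V(2^{20}s))/(2^{20}s+1)$ and $V(s-1)/s$. The upper bound is at most $\zeta s^{-3/2}$, and the lower bound has the same order for $s\ge1+b^2$.

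Finally, $\nu=\frac\zeta{\sqrt{2\pi}}\int_0^\infty u^{j}e^{-bu-u^2/2}\,du\asymp\zeta(1+b)^{-j-1}$, with $j=0$ for the step and $j=2$ for the rectifier. ∎

### C.2 Separation in Expectation

**Lemma 12.** *Let $y,x_1,x_2,\dots$ be finitely many signals with $|\langle y,x_i\rangle|\le\mu$, and let $\|q\|_1\le T^2/2$. For a Gaussian filter $k$,*
$$
\frac1T\,\mathbb E\Big\|\tau(k\circledast y)-\sum_iq_i\tau(k\circledast x_i)\Big\|^2\ge\frac{\nu W_+}4 .
$$

*Proof.* The left side equals $\sum_ma_m^2\|y^{\otimes m}-\sum_iq_ix_i^{\otimes m}\|^2$. Pairing with $y^{\otimes m}$ shows that the $m$-th norm is at least $1-\|q\|_1\mu^m$. This is at least $1/2$ for $m>2\log T/\log(1/\mu)$. ∎

Every $U\in\mathcal U$ has the form $\sum_tq_tS^t$ with $\|q\|_1\le\sqrt T$. So the lemma applies to $\tau(k\circledast y)-U\tau(k\circledast x)$ for incoherent $x,y$.

Suppose now that $\tau$ is a step or is Lipschitz, and that $W_+>0$. The uniform law of large numbers applies, by finite VC dimension in the first case, and by compactness and domination in the second. Almost surely, as $C\to\infty$, the quantity $\langle\Phi(x),\Phi(y)\rangle/(CT)$ converges to its mean uniformly over pairs of signals. Since $\|q\|_1$ is bounded, for all sufficiently large $C$ we obtain
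$$
\Big\|\mathcal P\Phi(y)-\sum_iq_i\mathcal P\Phi(x_i)\Big\|\ge0.45\sqrt{W_+} \tag{12}
$$
simultaneously for all choices allowed in Lemma 12. In particular, $\Gamma(\Phi)\ge0.45\sqrt{W_+}$.

### C.3 Proofs of the Remaining Results

**Proof of Theorem 3(b).** If $\theta\le1/4$, take $\tau=1_{u>b}$ with $\Pr(\xi>b)=2\theta$, so that $1+b^2\asymp\log(e/\theta)$. Otherwise take $\tau=2\cdot1_{u>0}-1$, whose nonconstant coefficients are twice those of $1_{u>0}$. In both cases $\nu\ge\theta$, and Lemma 11 gives
$$
W_+\asymp\sqrt{\log(e/\theta)/\log T}.
$$

For signals $x,y$ and $U\in\mathcal U\cup\{0\}$, let
$$
F_{x,y,U}(k)=T^{-1}\|\tau(k\circledast y)-U\tau(k\circledast x)\|^2\in[0,4].
$$
Let $\Delta$ be the supremum of $|C^{-1}\sum_cF(k_c)-\mathbb EF|$ over these functions.

The group $\mathcal U$ has a $1/C$-net in operator norm with at most $(7C)^T$ elements. Passing to the net changes each $F$ by at most $4/C$. For fixed filters, $\Phi(x)$ is determined by $CT$ affine inequalities in $x\in\mathbb R^T$, so it takes at most $(eC)^T$ values. The net therefore yields at most $(8C)^{3T}$ distinct vectors $(F(k_c))_c$. Symmetrization and the sub-Gaussian maximal inequality give
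$$
\mathbb E\Delta\le8\sqrt{\frac{2\log(2(8C)^{3T})}C}+\frac8C .
$$
Since $\theta\ge1/T$ and $W_+\gtrsim(\log T)^{-1/2}$, this is at most $10^{-4}\nu W_+$ when $C\ge AT\theta^{-2}\log^2T$ and $A$ is large. With probability at least $0.99$, therefore, $\Delta\le\nu W_+/100$.

On this event, the choice $U=0$ shows that $\|\Phi(x)\|^2/(CT\nu)$ is within $W_+/100$ of one for every $x$. The zero–one codes thus have density at least $\theta$, while the sign codes have density one. For incoherent $x,y$, Lemma 12 gives
$$
\|\Phi(y)-U\Phi(x)\|^2\ge0.24\,CT\nu W_+\qquad\text{for all }U\in\mathcal U.
$$
After normalization, $D_\Phi(x,y)\ge\sqrt{0.24W_+}-W_+/50\ge0.4\sqrt{W_+}$. ∎

**Proof of Theorem 5.** Let $X,Y$ be sums of sinusoids at the frequencies $\omega_i$, with the same arbitrary amplitudes and with phases $\phi,\phi'$. If $q$ is a polynomial of degree at most $M$, then $q((k\circledast X)(0))$, as a function of $\phi$, has spectrum in $\{\|n\|_1\le M\}\subset\Lambda$. By (5), for every filter $k$,
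$$
q(k\circledast Y)=U_{\phi'-\phi}\,q(k\circledast X). \tag{13}
$$

(a) Extend $\Phi$ to $\mathbb R^T$ by positive homogeneity. Take amplitudes $\sqrt{\rho_i}$, with $\rho_i$ independent standard exponential variables. Each of $X,Y$ is then a centered Gaussian vector.

With $s=\mu/(1-\mu^2)$ and $\psi$ uniform,
$$
\mathbb Ee^{s\rho_i(\cos\psi-\mu)}=\big((1+s\mu)^2-s^2\big)^{-1/2}=\sqrt{1-\mu^2}.
$$
Each shifted inner product of $\mathcal PX$ and $\mathcal PY$ has the law of $\sum_i\rho_i\cos\psi_i/\sum_i\rho_i$. By Chernoff's bound, the event $\mathcal B$ that they are not incoherent has probability at most $2T(1-\mu^2)^{N/2}\le2/T$.

In each channel, the responses are Gaussian with a common standard deviation. Rescale the degree-$\lfloor M\rfloor$ Hermite truncation of the ReLU by this deviation. Channels with zero deviation contribute nothing. Then (13) gives
$$
\mathbb E\|\Phi(Y)-U_{\phi'-\phi}\Phi(X)\|^2\le4W(M)\,\mathbb E\|\Phi(X)\|^2 .
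$$

Since $\mathbb E\xi_+^4=6(\mathbb E\xi_+^2)^2$, Minkowski's inequality gives $\mathbb E\|\Phi(X)\|^4\le6(\mathbb E\|\Phi(X)\|^2)^2$. By Cauchy–Schwarz, $\mathcal B$ carries at most a fraction $\sqrt{12/T}\le1/2$ of $\mathbb E\|\Phi(X)\|^2$. Outside $\mathcal B$, inequality (4) gives
$$
\Gamma(\Phi)\|\Phi(X)\|\le2\|\Phi(Y)-U_{\phi'-\phi}\Phi(X)\|.
$$
Hence $\Gamma(\Phi)^2\le32W(M)\lesssim(\log T)^{-3/2}$ by Lemma 11.

(b) The lower bound follows from (12) and Lemma 11. For the upper bound, fix an incoherent pair of chords $x_\phi,x_{\phi'}$. Their responses to a Gaussian filter are standard Gaussian. Applying (13) to the Hermite truncation of $\tau$ gives
$$
T^{-1}\mathbb E\|\tau(k\circledast x_{\phi'})-U_{\phi'-\phi}\tau(k\circledast x_\phi)\|^2\le4\nu W(M).
$$
By the strong law of large numbers, $\limsup_{C\to\infty}\Gamma(\Phi)^2\le4W(M)$. Lemma 11 finishes the proof. ∎

**Proof of Proposition 6.** Take $C$ large enough for (12). The rule minimizes $\|R_jz\|$, where $R_j=(I+T^2Z_jZ_j^*)^{-1}$ is a contraction. The singular value decomposition gives $\|R_jZ_j\|_{\rm op}\le1/(2T)$.

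Let $z$ be the normalized code of a shifted training signal. For its own class $j$, it is a column of $Z_j$, so $\|R_jz\|\le1/(2T)$.

For another class $i$, we have $R_iz=z-Z_iq$ with $q=T^2Z_i^*R_iz$. Here $\|q\|_2\le T/2$ and $q$ has at most $T^2$ entries, so $\|q\|_1\le T^2/2$. By (12), $\|R_iz\|\ge0.45\sqrt{W_+}$.

For large $T$ the gap between these scores exceeds $\sqrt{W_+}/4$. Both scores are $1$-Lipschitz, so the label is correct within distance $\sqrt{W_+}/8$ of $z$. By Lemma 11, this radius has the stated order. ∎

**Proof of Remark 4.** For $\tau(u)=\cos(su)$ we have $\nu\ge1/2$. Each Hermite coefficient tends to zero as $s\to\infty$, so $W_+\to1$. Thus (12) gives $\Gamma\ge0.4$ for large $s$ and $C$. Finally, $\theta(z)\ge\|z\|^2/(CT\|z\|_\infty^2)\ge\|z\|^2/(CT)$, and the last quantity converges to $\nu$ uniformly over signals. ∎
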